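# The Feedback Capacity of Binary-Input Memoryless Channels with a $(1,\infty)$-RLL Input Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a binary-input memoryless channel with an arbitrary output alphabet and noiseless feedback, whose input may not contain two consecutive ones. The capacity was known for the erasure channel and for binary-output channels. We determine it for every channel. If the two output laws differ, it equals $\max_{0<p<1} I(U;Y^\tau)/\mathbb E[\tau]$. Here a $\mathrm{Ber}(p)$ bit $U$ and its complement are sent alternately, and $\tau$ is the first time at which the latest input is zero with posterior probability at least $p$. The numerator and denominator are geometrically convergent series. They give a closed form for the symmetric error-and-erasure channel and an explicit series for the Gaussian channel. A deterministic scheme achieves the capacity, and it has a zero-error variable-length version whenever the output laws are not mutually absolutely continuous. For finite output alphabets, we also characterize when a finite-state input attains the capacity. This is always possible with three outputs, and can be impossible with four.

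## I. Introduction

Feedback leaves the capacity of a memoryless channel unchanged [1], but the proof of this fact breaks down when the input sequence is constrained. The simplest example is the $(1,\infty)$-runlength limited (RLL) constraint of recording systems, which forbids consecutive ones. The feedback capacity under such a constraint is the optimal reward of a dynamic program (DP) with a continuous state space [2], [3].

Sabag, Permuter and Kashyap [4] solved this DP for the binary erasure channel (BEC) with erasure probability $\epsilon$. They obtained
$$
\max_{0\le p\le 1/2}\frac{H_b(p)}{p+\frac1{1-\epsilon}}, \tag{1}
$$
together with a zero-error coding scheme. Later work on the BEC treated the $(0,k)$-RLL constraint [5] and the $(d,\infty)$-RLL constraint [6]. The closest result to ours is [7], which solves the $(1,\infty)$ problem for all channels with a binary output. In each of these solutions, the optimal policy visits finitely many DP states. The $Q$-graph bounds of [8], [9] are built around such finite structures. To our knowledge, the $(1,\infty)$ problem has remained open for the Gaussian channel, and even for a channel with both errors and erasures.

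We solve the $(1,\infty)$ problem for all binary-input memoryless channels. The optimal policy sends a one with a fixed probability $p^*$ when the constraint allows it, and otherwise with the largest probability allowed. The policies found in [4], [7] have this form, and there they are verified with explicit value functions. We prove that the form is optimal for every channel, without computing the value function. The policy renews itself whenever it uses $p^*$, and the input alternates between renewals. The capacity therefore becomes the rate of a sequential test for one bit, maximized over one scalar.

The solution also yields a coding scheme. Unlike the posterior matching scheme of [7], it needs neither common randomness nor message splitting. Finally, Rameshwar and Kashyap [6, Sec. V] asked whether finite-memory input distributions achieve the feedback capacity of every input-constrained discrete memoryless channel. For exact attainment, we give a necessary and sufficient condition under the $(1,\infty)$ constraint, and a four-output channel that violates it.

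Section II defines the setting and Section III states the results. Section IV solves the DP, and Section V turns its solution into a code. Sections VI and VII treat non-causal knowledge of erasures and finite-state inputs, and Section VIII concludes.

## II. Notation and Problem Definition

We write $\bar a=1-a$ and $Y^n=(Y_1,\dots,Y_n)$. The function $\log$ has base 2, and $H_b$ is the binary entropy.

The channel consists of two probability measures $W_0,W_1$ on a standard Borel space $\mathcal Y$. Given $X_t=x$, the output $Y_t$ has law $W_x$, independently of the message and the past. Let $w_0,w_1$ be densities with respect to a $\sigma$-finite measure $\mu$, and discard the outputs at which both vanish. If $W_0=W_1$ the capacity is zero, so **we assume $W_0\ne W_1$ throughout**. Put
$$
\ell=\frac{w_1}{w_0},\qquad \ell_{\min}=\inf_y\ell(y)<1,\qquad \beta=\int\sqrt{w_0w_1}\,d\mu<1 .
$$

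For $X\sim\mathrm{Ber}(\delta)$, the output density and the posterior probability of $X=0$ are
$$
q_\delta=\bar\delta w_0+\delta w_1,\qquad F(\delta,y)=\frac{\bar\delta w_0(y)}{q_\delta(y)},
$$
with $F(0,y)=1$ and $F(1,y)=0$. The mutual information $I(X;Y)$ is
$$
g(\delta)=H_b(\delta)-\int q_\delta(y)H_b(F(\delta,y))\,d\mu(y). \tag{2}
$$
It is continuous and vanishes at $0$ and $1$. It is strictly concave, because distinct values of $\delta$ give distinct output laws. Let $p_0$ be its maximizer, so that $C_0=g(p_0)>0$ is the unconstrained capacity. For symmetric channels, $p_0=\frac12$.

**Definition 1.** A *code* of length $n$ consists of a finite message set $\mathcal M$, measurable encoding functions $x_t(m,y^{t-1})\in\{0,1\}$ and a decoder $\mathcal Y^n\to\mathcal M$. It must satisfy $x_{t-1}x_t=0$ for every message and every output sequence. Its rate is $\frac1n\log|\mathcal M|$.

The message $M$ is uniform. The capacity $C^{\rm fb}$ is the supremum of the rates achievable with vanishing average error probability. In a *variable-length* code, decoding takes place at an almost surely finite stopping time of the outputs, and $n$ is replaced in the rate by the expected length.

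## III. Main Results

Fix $p\in(0,1)$ and consider the following *alternating experiment*. Draw $U\sim\mathrm{Ber}(p)$ and send $X_1,X_2,X_3,\ldots=U,\bar U,U,\ldots$ over the channel. Define
$$
z_0=p,\qquad z_t=\Pr(X_t=0\mid Y^t),\qquad \tau=\inf\{t\ge1:z_t\ge p\}. \tag{3}
$$
Equivalently, let $L_t$ be the likelihood ratio of the input $1010\ldots$ against $0101\ldots$, given $Y^t$. The experiment stops at an odd time if $L_t\le(\bar p/p)^2$, and at an even time if $L_t\ge1$. Set
$$
f(p)=\frac{I(U;Y^\tau)}{\mathbb E[\tau]}=\frac{H_b(p)-\mathbb E[H_b(z_\tau)]}{\mathbb E[\tau]}. \tag{4}
$$

**Theorem 1.** *For every binary-input memoryless channel with $W_0\neq W_1$, the feedback capacity under the $(1,\infty)$-RLL constraint is*
$$
C^{\rm fb}=\max_{0<p<1}f(p), \tag{5}
$$
*and the maximizer $p^*$ is unique. Every smaller rate is achieved by the deterministic scheme of Section V.*

*If $W_0$ and $W_1$ are not mutually absolutely continuous, a variable-length version of the scheme achieves every smaller rate with zero error probability. Otherwise, no zero-error code with two messages exists.*

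The next two lemmas, proved in Appendices A and C, show how to evaluate $f$ and where its maximum lies.

**Lemma 1.** *For $t\ge1$ we have $\Pr(\tau>t)\le(p/\bar p)\beta^{t-1}$. Moreover,*
$$
I(U;Y^\tau)=\sum_{t\ge0}\mathbb E\big[g(z_t)\mathbf 1\{\tau>t\}\big],\qquad \mathbb E[\tau]=\sum_{t\ge0}\Pr(\tau>t). \tag{6}
$$

**Lemma 2.** *We have $p^*\le p_0\le 1/(1+\sqrt{\ell_{\min}})$ and $g(p^*)\ge C_0/2$.*

The following special cases are derived in Appendix D.

**Corollary 1.** *Consider a binary symmetric channel with crossover probability $\alpha\in[0,\frac12)$, followed by an erasure with probability $\epsilon\in[0,1)$. Then*
$$
C^{\rm fb}=\max_{\sqrt{\alpha\bar\alpha}\le s\le\frac12}\frac{H_b(s)-H_b(\alpha)+\bar\epsilon s\left[H_b\!\left(\frac{\alpha\bar\alpha}{s}\right)-H_b(\alpha)\right]}{s+\frac1{1-\epsilon}}, \tag{7}
$$
*where the ratio is read as zero at $s=0$.*

Setting $\alpha=0$ gives (1). Setting $\epsilon=0$ gives the formula of [7] for the binary symmetric channel.

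**Corollary 2.** *Suppose that $w_0,w_1>0$, and that the image of the measure $\sqrt{w_0w_1}\,d\mu$ under $\ln\ell$ has a density $k$. Put*
$$
(K_s\varphi)(u)=\int_s^\infty k(u+v)\varphi(v)\,dv,\qquad \varphi_0(u)=\cosh\frac u2,\qquad \varphi_1(u)=\varphi_0(u)\,g\Big(\frac1{1+e^u}\Big).
$$
*Then*
$$
C^{\rm fb}=\max_{s\in\mathbb R}\frac{\sum_{t\ge0}(K_s^t\varphi_1)(s)}{\sum_{t\ge0}(K_s^t\varphi_0)(s)}. \tag{8}
$$

- *For the Gaussian channel $W_x=\mathcal N((2x-1)\sqrt\gamma,1)$ with $\gamma>0$, we have $k(u)=(8\pi\gamma)^{-1/2}e^{-\gamma/2-u^2/(8\gamma)}$, and it suffices to take $s\ge0$.*
- *For on-off keying in noncoherent Rayleigh fading, $w_0(y)=e^{-y}$ and $w_1(y)=\theta e^{-\theta y}$ on $y\ge0$, with $0<\theta<1$. It suffices to take $s\ge\frac12\ln\theta$. In this range, with $a=\theta^{1/\bar\theta}/\bar\theta$ and $b=(1+\theta)/(2\bar\theta)$,*
$$
\sum_{t\ge0}(K_s^t\varphi_i)(s)=\varphi_i(s)+\frac{2ab\,e^{-bs}}{2b-ae^{-2bs}}\int_s^\infty e^{-bv}\varphi_i(v)\,dv .
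$$

The non-causal result of [4] also extends beyond the BEC.

**Theorem 2.** *Suppose that the channel is a binary-input channel $V$ followed by an independent erasure with probability $\epsilon<1$, and that $p_0\le\frac12$. The capacity remains $C^{\rm fb}$ if the encoder learns, just before each transmission, whether that transmission will be erased.*

The last result concerns the memory of optimal inputs.

**Definition 2.** A *finite-state input* consists of a finite set $\mathcal S$, a law for $S_0$, and time-invariant kernels $P(x_t|s_{t-1})$ and $P(s_t|s_{t-1},x_t,y_t)$, such that $X_tX_{t+1}=0$ almost surely for all $t$. It is *optimal* if $\limsup_n\frac1n\sum_{t\le n}I(X_t;Y_t|Y^{t-1})=C^{\rm fb}$.

This class contains all time-invariant inputs that depend on a bounded window of past inputs and outputs. It also contains all inputs defined on a finite $Q$-graph.

For finite $\mathcal Y$, put $\phi_y(\delta)=\min\{F(\delta,y),p^*\}$. Let $\mathcal O$ be the smallest set that contains $p^*$, and contains $\phi_y(\delta)$ whenever $\delta\in\mathcal O$ and $q_\delta(y)>0$.

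**Theorem 3.** *Let $\mathcal Y$ be finite.*

1. *An optimal finite-state input exists if and only if $\mathcal O$ is finite. Every such input has $|\mathcal S|\ge|\mathcal O|$.*
2. *If $|\mathcal Y|\le3$, then $\mathcal O$ is finite.*
3. *For $W_0=10^{-4}(9997,1,1,1)$ and $W_1=10^{-1}(1,2,3,4)$, the set $\mathcal O$ is infinite.*

## IV. Feedback Capacity and Dynamic Programming

### A. Formulation

We use the state and action of [4]. For any constrained input process, let
$$
z_t=\Pr(X_t=0|Y^t),\qquad \delta_t=\Pr(X_t=1|Y^{t-1}).
$$
Given $Y^{t-1}$, the output $Y_t$ has density $q_{\delta_t}$. The constraint and Bayes' rule give
$$
\delta_t\le z_{t-1},\qquad z_t=F(\delta_t,Y_t),\qquad I(X_t;Y_t|Y^{t-1})=\mathbb E[g(\delta_t)]. \tag{9}
$$
We take $z_0=1$, except in the alternating experiment. There $z_0=p$, and $\delta_t=z_{t-1}$ for all $t$.

For a continuous function $h$ on $[0,1]$, define
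$$
G_h(\delta)=g(\delta)+\int q_\delta(y)h(F(\delta,y))\,d\mu(y),\qquad (Th)(z)=\max_{0\le\delta\le z}G_h(\delta). \tag{10}
$$
The state enters $T$ only through the range of the maximization. This is why a single threshold describes the optimal policy.

### B. The Bellman Equation

**Theorem 4.** *There exist $\rho\in(0,1]$ and a continuous, concave, nondecreasing function $h$, with $h(0)=0$ and $h(1)=\rho$, such that $\rho+h=Th$. The function $G=G_h$ is continuous and strictly concave, and its maximizer $\hat p$ lies in $(0,1)$. Consequently,*
$$
\rho+h(z)=G(\min\{z,\hat p\}). \tag{11}
$$

The proof is in Appendix B. We fix such a solution. For $0\le\delta\le z$, define the loss
$$
\Delta(z,\delta)=\rho+h(z)-G(\delta).
$$
It is nonnegative, and it vanishes exactly when $\delta=\min\{z,\hat p\}$. By (9) and (10), every constrained input satisfies
$$
g(\delta_t)=\rho+h(z_{t-1})-\mathbb E[h(z_t)|Y^{t-1}]-\Delta(z_{t-1},\delta_t). \tag{12}
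$$
For any code, the expectations telescope and give
$$
I(M;Y^n)=\sum_{t=1}^n\mathbb E[g(\delta_t)]\le n\rho+1 .
$$
By Fano's inequality, $C^{\rm fb}\le\rho$.

### C. Calculation of the Optimal Reward

**Lemma 3.** *For all $p\in(0,1)$ we have $f(p)\le\rho$, with equality if and only if $p=\hat p$.*

*Proof.* Run the alternating experiment with parameter $p$, and put $a_t=\min\{z_t,p\}$. The definitions of $G$ and $\Delta$ give
$$
G(z_{t-1})=g(z_{t-1})+\mathbb E\big[G(a_t)-\rho+\Delta(z_t,a_t)\,\big|\,Y^{t-1}\big].
$$
Multiply by $\mathbf 1\{\tau\ge t\}$, which is a function of $Y^{t-1}$. Then take expectations and sum over $t\geq1$. The sums converge absolutely, since the terms are bounded and $\mathbb E[\tau]<\infty$ by Lemma 1.

We have $a_t=z_t$ for $1\le t<\tau$, and $a_\tau=p=z_0$. Thus $\sum_{t=1}^{\tau}G(a_t)=\sum_{t=1}^{\tau}G(z_{t-1})$, and these terms cancel. Using (6), we obtain
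$$
I(U;Y^\tau)=\rho\,\mathbb E[\tau]-\mathbb E\sum_{t=1}^\tau\Delta(z_t,a_t).
$$
Hence $f(p)\le\rho$, with equality for $p=\hat p$.

Conversely, equality implies $\Delta(z_\tau,p)=0$, that is, $p=\min\{z_\tau,\hat p\}$ almost surely. If $p\ne\hat p$, this forces $z_\tau=p$ almost surely. Then (4) gives $f(p)=0<\rho$, a contradiction. ∎

Thus $p^*=\hat p$ and $\rho=\max f$. It remains to achieve $\rho$.

## V. From the DP Solution to a Capacity-Achieving Coding Scheme

### A. The Scheme

The scheme labels the messages so that the posterior mass of the label 1 is close to the optimal action. This is the principle of posterior matching [10], [11], used with a deterministic partition as in [12]. Each message remembers its previous label, like the history bit of [7]. Likely messages are checked in a confirmation step, as in [13], [14]. The entropy-drift analysis follows the idea of [13].

Let $\kappa(\eta)=\max_{|\delta-\delta'|\le\eta}|G(\delta)-G(\delta')|$, which tends to zero with $\eta$. Fix $\eta\in(0,1)$ with $\kappa(\eta)<\rho$. Both terminals maintain a probability vector $\pi$ on $\mathcal M$, and the set $A$ of messages most recently labelled 1.

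**Algorithm 1 (encoding and decoding).** Start with $\pi$ uniform and $A=\emptyset$. Repeat whichever step applies.

- **Data step, if $\max_m\pi(m)\le\eta$.**
  1. List the messages outside $A$ in increasing order. Replace $A$ by the longest initial segment of this list whose mass is at most $p^*$.
  2. The encoder sends $\mathbf 1\{M\in A\}$.
  3. On output $y$, multiply each $\pi(m)$ by $w_{\mathbf 1\{m\in A\}}(y)$, and normalize.
- **Query step, otherwise.**
  1. Let $m$ be the first message with $\pi(m)>\eta$. The encoder conveys the answer $b=\mathbf 1\{M=m\}$ by a constrained word that begins and ends with 0.
  2. If the decoded answer is 1, declare $m$ and stop.
  3. Otherwise set $\pi(m)=0$, normalize, and put $A=\emptyset$.

The query words are specified below. If a normalization is impossible, an error is declared and the encoder sends zeros from then on. In consecutive data steps the sets $A$ are disjoint. Hence the constraint holds for every message and every output sequence.

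### B. Rate Analysis

We first analyze the *ideal* procedure, in which the terminals act on the true answers.

**Lemma 4.** *The ideal procedure ends with the correct message. Its expected number of queries is at most $1/\eta$. Its number $N$ of data steps satisfies $\mathbb E[N]\le\Lambda$ and $\mathbb E[N^2]\le2\Lambda^2$, where*
$$
\Lambda=\frac{\log|\mathcal M|+1}{\rho-\kappa(\eta)} .
$$

*Proof.* By Bayes' rule, $\pi$ is always the conditional law of $M$ given the data outputs and the answers so far. Each query therefore ends the procedure with conditional probability greater than $\eta$. This bounds the expected number of queries.

Between steps, put $z=1-\pi(A)$ and
$$
\Phi=H(\pi)+\rho-h(z)\in[0,\log|\mathcal M|+1].
$$
A query does not increase $H(\pi)$ in expectation, and it makes $\rho-h(z)$ zero. (We put $\Phi=0$ upon stopping.)

In a data step, every message has mass at most $\eta$. The mass $\delta$ of the new set $A$ is therefore within $\eta$ of $\min\{z,p^*\}$. The entropy falls by $g(\delta)$ in expectation, and $z$ becomes $F(\delta,Y)$. By (11), the expected decrease of $\Phi$ is
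$$
G(\delta)-h(z)\ge\rho-\kappa(\eta).
$$
Sum over the first $n$ steps and let $n\to\infty$. It follows that, from any state, the expected number of remaining data steps is at most $\Lambda$. In particular, $\mathbb E[N]\le\Lambda$ and the procedure terminates.

Applying the same bound just before data step $i+1$ gives $\mathbb E[(N-i)^+]\le\Lambda\Pr(N>i)$. Summing over $i\ge0$ gives $\mathbb E[N(N+1)/2]\le\Lambda^2$. ∎

**Fixed-length codes.** Split a message of $j^2$ bits into $j$ parts of $j$ bits, and send the parts in turn by Algorithm 1. Thus $\Lambda=(j+1)/(\rho-\kappa(\eta))$. Convey each answer by the word $0b0b\cdots0b0$ with $r=\lceil\sqrt j\rceil$ copies of $b$, and decode it by maximum likelihood. By the Bhattacharyya bound, either answer is misread with probability at most $\beta^r$.

The real and ideal procedures agree until the first misread answer. They therefore differ with probability at most $j\beta^r/\eta$, which tends to zero.

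Fix $\zeta>0$ and consider the ideal procedure. The $j$ parts are independent. By Chebyshev's inequality, their data steps number more than $(1+\zeta)j\Lambda$ with probability at most $2/(\zeta^2j)$. The queries take at most $(2r+1)j/\eta=o(j\Lambda)$ channel uses on average. By Markov's inequality, they take more than $\zeta j\Lambda$ uses with vanishing probability.

Now stop at time $n_j=\lceil(1+2\zeta)j\Lambda\rceil$, padding with zeros if necessary. The error probability tends to zero, and the rate tends to $(\rho-\kappa(\eta))/(1+2\zeta)$. Since $n_{j+1}/n_j\to1$, padding covers all other lengths. Letting $\eta,\zeta\to0$ gives $C^{\rm fb}\ge\rho$, which proves (5).

**Zero-error codes.** Suppose that $W_a(E)=0<W_{\bar a}(E)$ for some input $a$ and some set $E$. We convey the answers by a device of Massey [15], with zeros inserted. Repeat the block $0\,b\,0\,\bar b$ until its second or fourth output falls in $E$, and then send 0. The input at that position must have been $\bar a$, which determines $b$.

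Each block succeeds with probability $W_{\bar a}(E)$. The ideal procedure is thus realized without error, and its expected length is at most
$$
\Lambda+\frac1\eta\Big(\frac4{W_{\bar a}(E)}+1\Big).
$$
Letting $|\mathcal M|\to\infty$ and then $\eta\to0$ gives every rate below $\rho$.

Suppose instead that $W_0$ and $W_1$ are mutually absolutely continuous. Then so are the laws of $Y^n$ under any two messages. If the event "stop at time $n$ and declare $m$" has positive probability under $m$, it has positive probability under every other message. Zero error is therefore impossible. This completes the proof of Theorem 1. ∎

## VI. Non-causal Capacity

*Proof of Theorem 2.* Let $g^V$ and $G^V$ be the functions (2) and (10) for the channel $V$, with the same $h$ as before. Then
$$
g=\bar\epsilon g^V,\qquad G(\delta)=\bar\epsilon G^V(\delta)+\epsilon h(\bar\delta).
$$
By Lemma 2, $p^*\le\frac12$. Hence (11) gives $h(\bar\delta)=\rho$ for $\delta\le\frac12$. Both $g^V$ and the integral term of $G^V$ are nonincreasing on $[\frac12,1]$, the latter by the first paragraph of Appendix C. Therefore, for $\delta\le z$,
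$$
\bar\epsilon G^V(\delta)+\epsilon\rho\le G(\min\{\delta,\tfrac12\})\le\rho+h(z). \tag{13}
$$

For a non-causal code, let $\delta_t$ be the probability of $X_t=1$ given $Y^{t-1}$ and given that time $t$ is not erased. The erasure is independent of $(M,Y^{t-1})$, and this pair determines $X_{t-1}$. Hence $\delta_t\le z_{t-1}$ and $I(M;Y_t|Y^{t-1})=\bar\epsilon\,\mathbb E[g^V(\delta_t)]$. On an erasure we bound $h(z_t)$ by $\rho$. Then (13) gives
$$
I(M;Y_t|Y^{t-1})+\mathbb E[h(z_t)]\le\rho+\mathbb E[h(z_{t-1})].
$$
Summation and Fano's inequality bound the capacity by $\rho$. The reverse inequality holds because the encoder can ignore its extra knowledge. ∎

## VII. Finite-State Inputs

Here $\mathcal Y$ is finite and $\mu$ is the counting measure. Let $P_\delta$ be the output law of the optimal policy when its first action is $\delta$. It assigns the value 1 to the empty word, and
$$
P_\delta(y_1y_2\cdots y_n)=q_\delta(y_1)P_{\phi_{y_1}(\delta)}(y_2\cdots y_n). \tag{14}
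$$

Call $y$ *regular* if $w_0(y)w_1(y)>0$. For such $y$, the map $F(\cdot,y)$ is a strictly decreasing involution of $[0,1]$. An output that is not regular leads to $0$ or $p^*$, and $0$ leads only to $p^*$. By taking a shortest path, every $\delta\in\mathcal O\cap(0,p^*)$ is therefore reached as
$$
a_0=p^*,\qquad a_i=F(a_{i-1},y_i)\in(0,p^*)\ \ (1\le i\le m),\qquad a_m=\delta, \tag{15}
$$
with all $y_i$ regular.

The lower bound on $|\mathcal S|$ uses the classical rank argument for functions of Markov chains [16], together with the following lemma. Its proof is in Appendix E.

**Lemma 5.** *The laws $P_\delta$, $\delta\in\mathcal O$, are linearly independent.*

### A. Proof of Theorem 3, Part 1

Suppose that $\mathcal O$ is finite. Use the state $(x_{t-1},z_{t-1})$, starting from $(0,1)$. After a zero, send a one with probability $\min\{z_{t-1},p^*\}/z_{t-1}$. After a one, send a zero. The state takes finitely many values, and every loss in (12) is zero. This input is therefore optimal.

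Conversely, take an optimal finite-state input. Choose a subsequence of lengths that attains the $\limsup$, and along which the time averages of the laws of $S_t$ converge. Their limit $\nu$ is stationary for the Markov chain $S_t$. The two-sided stationary process defined by $\nu$ satisfies the constraint, since the probability of two consecutive ones is linear in the law of the state.

For $S_0\sim\lambda$, the quantity
$$
J_k(\lambda)=I(X_{k+1};Y_{k+1}|Y^k)=H(Y_{k+1}|Y^k)-H(Y_{k+1}|X_{k+1})
$$
is concave and continuous in $\lambda$. Conditioning reduces entropy, so for $t>k$ the term $I(X_t;Y_t|Y^{t-1})$ is at most $J_k$ of the law of $S_{t-k-1}$. Averaging gives $\rho\le J_k(\nu)$.

In the stationary process, define $\delta_t$ and $z_t$ by conditioning on the infinite output past. Letting $k\to\infty$, martingale convergence gives $\rho\le\mathbb E[g(\delta_1)]$. Identity (12) still holds, and its two $h$ terms have equal expectations. The loss therefore vanishes, and so $\delta_{t+1}=\phi_{Y_t}(\delta_t)$ almost surely. In particular, the law of $Y_1,Y_2,\ldots$ given the past outputs is $P_{\delta_1}$.

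If $\Pr(\delta_1=p^*)=0$, then $\delta_2=z_1$ almost surely. Stationarity and (2) would then give $\mathbb E[g(\delta_1)]=0$, which is false. So $\delta_1$ equals $p^*$ with positive probability. By stationarity, it takes each value in $\mathcal O$ with positive probability.

The law of the future given the past outputs is also a mixture of the $|\mathcal S|$ laws of the future given $S_0=s$. Hence all $P_\delta$ with $\delta\in\mathcal O$ lie in a space of dimension at most $|\mathcal S|$. Lemma 5 gives $|\mathcal O|\le|\mathcal S|$. ∎

### B. Proof of Theorem 3, Parts 2 and 3

On $(0,p^*]$ use the coordinate $d=\ln(\bar\delta/\delta)-\ln(\bar p^*/p^*)$, so that $p^*$ corresponds to $d=0$. For regular $y$, the map $\phi_y$ becomes
$$
d\mapsto(\xi_y-d)^+,\qquad \xi_y=\ln\ell(y)-2\ln(\bar p^*/p^*).
$$
This recursion is known in queueing theory [17]. By (15), $\mathcal O\setminus\{0\}$ corresponds to the orbit of $0$ under these maps. Only outputs with $\xi_y>0$ produce new points.

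Suppose that $|\mathcal Y|\le3$. By Lemma 2, the output that minimizes $\ell$ is either not regular or has $\xi_y\le0$. So there are at most two positive values $\xi_y$. If there are none, the orbit is $\{0\}$. Otherwise call them $a\le b$, possibly equal. The orbit lies in
$$
[0,b]\cap\big(\{0,a\}+(b-a)\mathbb Z\big),
$$
which is finite. This proves Part 2.

For the channel of Part 3, take a uniform input and guess 0 exactly when the first output letter occurs. The error probability is below $0.06$, so $C_0\ge1-H_b(0.06)>0.6$. By Lemma 2,
$$
H_b(p^*)\ge g(p^*)>0.3>H_b(0.05).
$$
Thus $p^*>0.05$ and $(\bar p^*/p^*)^2<361$.

The last three outputs have likelihood ratios $2000$, $3000$ and $4000$. Their values $\xi_y$, denoted $a<b<c$, satisfy
$$
u:=c-a=\ln2,\qquad v:=c-b=\ln\tfrac43,\qquad c>\ln\tfrac{4000}{361}>u+v .
$$
For $0\le d<v$, the maps for $a$ and then $c$ act as $d\mapsto a-d\mapsto d+u$. For $v\le d<u+v$, the maps for $c$ and then $b$ act as $d\mapsto c-d\mapsto d-v$. All these values are nonnegative.

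The orbit therefore contains every positive multiple of $u$, reduced modulo $u+v$. These points are distinct, because $\ln2/\ln\frac83$ is irrational. ∎

## VIII. Conclusions

Under the $(1,\infty)$-RLL constraint, the feedback capacity of every binary-input memoryless channel is a maximum over one parameter, and a deterministic scheme achieves it. Formula (1) is an instance in which the underlying sequential test ends within two steps. In general the test can run longer, and with four outputs an optimal input can already require infinitely many states.

The argument uses the fact that the DP state only limits the range of the action. This fails for longer runlength constraints, which we have not addressed.

## Appendix A: Proof of Lemma 1

In the alternating experiment, $z_t=F(z_{t-1},Y_t)$, and $Y_t$ has conditional density $q_{z_{t-1}}$. Direct integration gives
$$
\mathbb E[\bar z_t|Y^{t-1}]=z_{t-1},\qquad \mathbb E\big[\sqrt{z_t\bar z_t}\,\big|Y^{t-1}\big]=\beta\sqrt{z_{t-1}\bar z_{t-1}} .
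$$
The event $\tau>t$ implies $z_{t-1}\le p$ and $\bar z_t>\bar p$. By the conditional Markov inequality,
$$
\Pr(\tau>t)\le\frac{\mathbb E[z_{t-1}\mathbf 1\{z_{t-1}\le p\}]}{\bar p}\le\frac{\sqrt{p/\bar p}}{\bar p}\,\mathbb E\sqrt{z_{t-1}\bar z_{t-1}}=\frac p{\bar p}\beta^{t-1}.
$$
In particular, $\mathbb E[\tau]<\infty$.

The posterior probability of $U=1$ given $Y^\tau$ is $z_\tau$ or $\bar z_\tau$. This justifies the second equality in (4). By (2), $g(z_t)=H_b(z_t)-\mathbb E[H_b(z_{t+1})|Y^t]$. Multiplying by $\mathbf 1\{\tau>t\}$, taking expectations and summing gives the first identity in (6). The second is the tail-sum formula. ∎

## Appendix B: Proof of Theorem 4

Let $\omega(z)=\max_{\delta\le z}g(\delta)$. Let $\mathcal H$ be the set of continuous, concave, nondecreasing functions on $[0,1]$ with $0\le h\le\omega$. It is nonempty, convex and closed in the supremum norm. Each member has $h(0)=0$, so concavity gives
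$$
|h(z)-h(z')|\le h(|z-z'|)\le\omega(|z-z'|).
$$
Since $\omega(z)\to0$ as $z\to0$, the Arzelà–Ascoli theorem shows that $\mathcal H$ is compact.

Fix $h\in\mathcal H$. The perspective function $(a,b)\mapsto(a+b)h(\frac a{a+b})$, with value 0 at the origin, is continuous and concave on $[0,\infty)^2$. The integrand in (10) is its value at $(\bar\delta w_0,\delta w_1)$, and is dominated by $w_0+w_1$. The integral is therefore continuous and concave in $\delta$. Hence $G_h$ is continuous and strictly concave.

Let $p_h$ be the maximizer of $G_h$. Then $(Th)(z)=G_h(\min\{z,p_h\})$ is continuous, concave and nondecreasing. Also, $(Th)(0)=h(1)$ and $G_h\le g+h(1)$. The map $h\mapsto Th-h(1)$ thus sends $\mathcal H$ into itself, and it is Lipschitz with constant 2.

Schauder's theorem states that a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. Take such a fixed point $h$, and put $\rho=h(1)\le1$. Then $\rho+h=Th$. Evaluating at $z=1$ and using $g\le G\le g+\rho$, we get
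$$
C_0\le G(\hat p)=2\rho\le g(\hat p)+\rho . \tag{16}
$$
Hence $\rho>0$. Both $G(0)=\rho$ and $G(1)=0$ are less than $2\rho$, so $0<\hat p<1$. ∎

## Appendix C: Proof of Lemma 2

The integral term in (10) is concave in $\delta$ and takes its largest possible value, $h(1)$, at $\delta=0$. It is therefore nonincreasing. Since $g$ decreases strictly beyond $p_0$, we get $p^*=\hat p\le p_0$. Inequality (16) gives $g(p^*)\ge\rho\ge C_0/2$.

It remains to show that $p_0\le p_1:=1/(1+\sqrt{\ell_{\min}})$. We may assume $\ell_{\min}>0$, so that $\frac12<p_1<1$. With $\psi(t)=t\log t$, write
$$
g(\delta)=\int j_y(\delta)\,d\mu(y),\qquad j_y(\delta)=\bar\delta\psi(w_0)+\delta\psi(w_1)-\psi(q_\delta).
$$
If $w_0(y)=w_1(y)$, then $j_y=0$. Otherwise,
$$
j_y'(\delta)=(w_1-w_0)\log(m_y/q_\delta),
$$
where $\log m_y$ is the average of $\log t$ over the interval between $w_0$ and $w_1$. Concavity of the logarithm gives $\sqrt{w_0w_1}\le m_y\le(w_0+w_1)/2$.

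Let $p_1\le\delta<1$. If $w_1>w_0$, then $q_\delta\ge(w_0+w_1)/2\ge m_y$. If $w_1<w_0$, then $\delta\ge1/(1+\sqrt{\ell(y)})$ gives $q_\delta\le\sqrt{w_0w_1}\le m_y$. In both cases $j_y'(\delta)\le0$. So $g$ is nonincreasing on $[p_1,1]$, and $p_0\le p_1$. ∎

## Appendix D: Proofs of the Corollaries

*Proof of Corollary 1.* Here $g(\delta)=\bar\epsilon[H_b(\alpha\bar\delta+\bar\alpha\delta)-H_b(\alpha)]$, and $p^*\le\frac12$ by Lemma 2. For $0<p\le\frac12$, put
$$
s=\alpha\bar p+\bar\alpha p,\qquad p'=F(p,1)=\alpha\bar p/s .
$$
The output 0 and the erasure both give $z_1\ge\bar p\ge p$, and hence $\tau=1$. Moreover, $p'\ge p$ if and only if $s\le\sqrt{\alpha\bar\alpha}$. In that range $\tau=1$ always, and $f(p)=g(p)$ is increasing. So it suffices to consider $s\ge\sqrt{\alpha\bar\alpha}$.

Suppose that $p'<p$ and $Y_1=1$, an event of probability $\bar\epsilon s$. If $\alpha>0$, then $z_2\ge F(p',1)=p$. If $\alpha=0$, then $z_2=1$. In both cases $\tau=2$, and (6) gives
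$$
f(p)=\frac{g(p)+\bar\epsilon s\,g(p')}{1+\bar\epsilon s}.
$$
This expression is also correct when $p'=p$. Substituting $\alpha(1-p')+\bar\alpha p'=\alpha\bar\alpha/s$ yields (7). ∎

*Proof of Corollary 2.* Put $u_t=\ln(\bar z_t/z_t)$ and $s=u_0=\ln(\bar p/p)$. Then $u_t=\ln\ell(Y_t)-u_{t-1}$, and $\tau$ is the first $t\ge1$ with $u_t\le s$. Since $\sqrt{z_t\bar z_t}=1/(2\varphi_0(u_t))$, we have
$$
q_{z_{t-1}}(Y_t)=\sqrt{w_0(Y_t)w_1(Y_t)}\;\frac{\varphi_0(u_t)}{\varphi_0(u_{t-1})}.
$$
So $(u_t)$ is a Markov chain with transition density $k(u+v)\varphi_0(v)/\varphi_0(u)$ from $u$ to $v$. The $\varphi_0$ factors telescope along a path. The $t$-th terms in (6) are therefore $(K_s^t\varphi_1)(s)/\varphi_0(s)$ and $(K_s^t\varphi_0)(s)/\varphi_0(s)$, which proves (8). The stated ranges of $s$ follow from Lemma 2.

For the Gaussian channel, $\ln\ell(y)=2\sqrt\gamma\,y$, and $\sqrt{w_0w_1}$ is $e^{-\gamma/2}$ times the standard normal density. This gives $k$.

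For the fading channel, $\ln\ell(y)=\ln\theta+\bar\theta y$, so $k(u)=ae^{-bu}\mathbf 1\{u\ge\ln\theta\}$. When $2s\ge\ln\theta$, the kernel on $[s,\infty)^2$ is $ae^{-bu}e^{-bv}$. It has rank one, with eigenvalue $ae^{-2bs}/(2b)\le\sqrt\theta/(1+\theta)<1$. Summing the geometric series gives the stated expression. ∎

## Appendix E: Proof of Lemma 5

Suppose that $\sum_{i=1}^rc_iP_{\delta_i}=0$, with distinct $\delta_i\in\mathcal O$ and nonzero $c_i$. Take $r\geq1$ as small as possible, and call the set $\{\delta_1,\dots,\delta_r\}$ of any such relation *minimal*. Evaluating the relation at the empty word, and at a letter with $w_0(y)\ne w_1(y)$, gives
$$
\sum_ic_i=\sum_ic_i\delta_i=0. \tag{17}
$$
In particular, $r\ge3$.

*Claim.* Let $\{\delta_i\}$ be minimal and let $y$ be regular. If $F(\delta_j,y)<p^*$ for some $j$, then $\{F(\delta_i,y)\}$ is also a minimal subset of $\mathcal O$.

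To prove the claim, put $c_i'=c_iq_{\delta_i}(y)\ne0$. By (14), $\sum_ic_i'P_{\phi_y(\delta_i)}=0$. The point $\phi_y(\delta_j)<p^*$ occurs only once in this sum, so the relation stays nontrivial after equal points are merged. By the choice of $r$, the points $\phi_y(\delta_i)$ are distinct. At most one index can therefore have $F(\delta_i,y)\ge p^*$.

Applying (17) to the new relation and to the old one gives
$$
\sum_ic_i'\phi_y(\delta_i)=0,\qquad \sum_ic_i'F(\delta_i,y)=w_0(y)\sum_ic_i\bar\delta_i=0 .
$$
Subtracting, $\sum_ic_i'(F(\delta_i,y)-p^*)^+=0$. This sum has at most one nonzero term, so it has none. Thus $F(\delta_i,y)=\phi_y(\delta_i)$ for all $i$, and the claim follows.

Call a point of a minimal set *inner* if it is neither the smallest nor the largest. Since $r\ge3$, there is an inner point $\delta$, and $0<\delta<p^*$. Take a path (15) to $\delta$. Each $F(\cdot,y_i)$ is an involution, so $F(a_i,y_i)=a_{i-1}$.

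Suppose that $a_i$ is an inner point of a minimal set. The map $F(\cdot,y_i)$ sends the largest point of this set strictly below $a_{i-1}\le p^*$. By the claim, $a_{i-1}$ is again an inner point of a minimal set. Descending from $i=m$, we find that $a_0=p^*$ is an inner point of a subset of $\mathcal O\subseteq[0,p^*]$. This is impossible. ∎
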